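# A SHORT PROOF OF THE ORACLE INEQUALITY FOR CONDITIONAL DENSITY ESTIMATION FROM DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle inequality of Akakpo and Lacour for piecewise polynomial estimation of a conditional density from β-mixing data is revisited. We prove it by elementary means, without Talagrand's inequality, chaining or coupling. By separating the small coefficients of a function from the large ones, we show that the noise is sub-Gaussian on the whole of the largest model, once a single event of small probability has been removed. A Gaussian integral then gives the theorem. The same argument allows a smaller penalty, free of the lower bound on the design density, and finer partitions.

## 1. Introduction

The subject of this paper is the adaptive estimation of a conditional density by penalized least squares. Lacour [Lac07] studied this method for the transition density of a Markov chain, with regular models. Akakpo and Lacour [AL11] extended it to β-mixing observations and to large collections of irregular partitions. Their main theorem is an oracle inequality ([AL11], Theorem 4.1, and Theorem 3.1 for independent data), from which approximation theory yields minimax rates over anisotropic and inhomogeneous Besov classes. Other procedures have been analysed by Cohen and Le Pennec [CLP11], who penalize the likelihood, and by Sart [Sar14], who uses robust tests. These works concern different estimators and losses, and the original proof is the only one we know of the theorem of [AL11].

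The difficulty is to control a chi-square type statistic on all the models at once. In [AL11], the data are coupled with independent blocks, Talagrand's inequality is applied for each pair of models, and the resulting tail bounds are integrated. A separate argument, based on Bernstein's inequality and Legendre polynomials, compares the empirical norm with its expectation. For independent data, another approach is to bound the statistic only on an event where the empirical coefficients are small. It goes back to Castellan [Cas99] for histograms (see also [Mas07], Chapter 7), and is used in regression by Sauvé [Sau09] and Baraud [Bar10]. Baraud's result, the closest to our method, covers general linear models. But it relies on generic chaining, and its penalty involves the norms in $\ell_\infty$ of the projections onto sums of two models.

We also work on an event of Castellan's type, but we use it for one function at a time, before any supremum is taken. Expand a function in a localized basis of the largest model. Its small coefficients add up to a uniformly small function, to which the inequality $e^x\le 1+x+x^2$ applies. Its large coefficients exceed those of the noise, so their contribution is at most the sum of their squares. The noise therefore has a sub-Gaussian Laplace transform in every direction and at every scale, and no inequality for suprema is needed. Splittings of this kind are classical in probability, see for instance [MS90, Men10]. We pass from linear to quadratic forms by Gaussian integration, as in Hsu, Kakade and Zhang [HKZ12]. The closing computation is the usual one in model selection [BBM99, Lac07, AL11].

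Section 2 recalls the estimator. The oracle inequality is stated for independent data in Section 3 and for dependent data in Section 4, where the theorems of [AL11] are recovered. Section 5 contains the proofs.

## 2. Framework and estimation procedure

### 2.1. Framework and notation

We observe $n\ge2$ consecutive terms $Z_1,\dots,Z_n$ of a strictly stationary process $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, with values in $[0,1]^{d_1}\times[0,1]^{d_2}$, and we put $d=d_1+d_2$. The variable $X_i$ has density $f$, and $s(x,\cdot)$ is the density of $Y_i$ given $X_i=x$. We write $\iota(f)=\inf f$ and
$$\|t\|_f^2=\iint t^2(x,y)f(x)\,dx\,dy,\qquad \|t\|_n^2=\frac1n\sum_{i=1}^n\int t^2(X_i,y)\,dy,$$
so that $\mathbb E\|t\|_n^2=\|t\|_f^2$. Note that $\|s\|_\infty\ge1$.

### 2.2. Penalized estimator

Fix an integer $r\ge0$. If $m$ is a partition of $[0,1]^d$ into $|m|$ rectangles, $S_m$ is the space of functions that are polynomial of degree at most $r$ in each coordinate on every rectangle of $m$. Its dimension is $D_m=(r+1)^d|m|$, and $s_m$ is the orthogonal projection of $s$ onto $S_m$ in $\mathbb L_2([0,1]^d)$. Given a finite collection $\mathcal M$ of partitions and a function $\mathrm{pen}:\mathcal M\to\mathbb R^+$, set
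$$\gamma(t)=\|t\|_n^2-\frac2n\sum_{i=1}^nt(Z_i),\qquad \hat s_m\in\operatorname*{argmin}_{t\in S_m}\gamma(t),$$
$$\hat m\in\operatorname*{argmin}_{m\in\mathcal M}\{\gamma(\hat s_m)+\mathrm{pen}(m)\},\qquad \tilde s=\hat s_{\hat m}.$$
Ties may be broken in any measurable way.

## 3. Main result

Three assumptions are in force throughout.

**Assumption (B)** *The functions $s$ and $f$ are bounded, and $\iota(f)>0$.*

**Assumption (W)** *The weights $L_m\ge1$, which may depend on $n$, satisfy $\sum_{m\in\mathcal M}e^{-L_m|m|}\le1$.*

**Assumption (P)** *Some partition $m^\star$ of $[0,1]^d$ into equal cubes refines every $m\in\mathcal M$, and $|m^\star|\le An/\log^5(n)$ for a constant $A$.*

The first two are those of [AL11]. In place of the third, that paper requires $|m^\star|^2\le n$ for independent data (its Assumption (P1)) and $|m^\star|^2\le n/\log^2(n)$ for dependent data (its Assumption (P2)). Since $\log^k(n)\le(2k/e)^k\sqrt n$, each of these implies (P) with $A=700$, for all $n\ge 2$.

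**Theorem 3.1.** *Suppose that (B), (W) and (P) hold and that $Z_1,\dots,Z_n$ are independent. If*
$$\mathrm{pen}(m)\ge80\|s\|_\infty\frac{D_m+L_m|m|}{n}\quad\text{for all }m\in\mathcal M,$$
*then*
$$\mathbb E\|s-\tilde s\|_n^2\le\min_{m\in\mathcal M}\left\{3\|s-s_m\|_f^2+4\,\mathrm{pen}(m)\right\}+\frac Cn,\tag{3.1}$$
*where $C$ depends only on $A,r,d,\|s\|_\infty,\iota(f)$.*

This is a special case of Theorem 4.1 below.

## 4. Dependent data

### 4.1. Definitions and notation

For two σ-fields $\mathcal A$ and $\mathcal B$, let
$$\beta(\mathcal A,\mathcal B)=\mathbb E\Big[\sup_{E\in\mathcal B}|\mathbb P(E|\mathcal A)-\mathbb P(E)|\Big],$$
and let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between square integrable variables measurable with respect to $\mathcal A$ and $\mathcal B$. We write $\beta_j$ and $\rho_j$ for these coefficients when $\mathcal A=\sigma(Z_i,i\le0)$ and $\mathcal B=\sigma(Z_i,i\ge j)$.

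### 4.2. Dependence assumptions

The four settings of [AL11] are as follows. Each comes with two numbers $\vartheta\ge1$ and $\delta\in\{0,1\}$.

**Assumption $(D\beta)$** *There are $a\ge0$ and $b>0$ such that $\beta_j\le ae^{-bj}$ for all $j\ge1$. Here $\vartheta=1$ and $\delta=1$.*

**Assumption $(D\beta\rho)$** *Besides $(D\beta)$, $\sum_{j\ge0}\rho_{2^j}<\infty$. Here $\vartheta=250\prod_{j\ge0}(1+\rho_{\lfloor2^{j/3}\rfloor+1})$ and $\delta=0$.*

**Assumption $(D\beta2\text{-}\rho)$** *Besides $(D\beta)$, the number $\vartheta=1+2\sum_{j\ge1}\rho(\sigma(Z_0),\sigma(Z_j))$ is finite. Here $\delta=0$.*

**Assumption $(D\beta_{cond})$** *Besides $(D\beta)$, $Z_1$ and $Z_j$ are independent given $X_j$, for every $j\ge2$. Here $\vartheta=1$ and $\delta=0$.*

### 4.3. Main result

**Theorem 4.1.** *Suppose that (B), (W), (P) and one of the four dependence assumptions hold. Let $v=\vartheta\,(4b^{-1}\log n)^\delta\|s\|_\infty$. If*
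$$\mathrm{pen}(m)\ge80\,v\,\frac{D_m+L_m|m|}{n}\quad\text{for all }m\in\mathcal M,\tag{4.1}$$
*then (3.1) holds with a constant $C$ that depends only on $A,a,b,r,d,\|s\|_\infty,\iota(f)$.*

An independent sample has the law of $n$ terms of an i.i.d. process, which satisfies $(D\beta_{cond})$ with $a=0$ and $b=1$. This gives Theorem 3.1. We also obtain the theorems of Akakpo and Lacour in their original form.

**Corollary 4.1** ([AL11], Theorems 4.1 and 3.1). *Suppose that (B), (W), (P2) and one of the four dependence assumptions hold. Let $\kappa\ge640$ and*
$$\mathrm{pen}(m)=\kappa\left(\vartheta(b^{-1}\log n)^\delta\|s\|_\infty+\frac{(2r+1)^d}{b^2\iota(f)}\right)\frac{L_m^2D_m}{n}.$$
*Then*
$$\mathbb E\|s-\tilde s\|_n^2\le C'\Big(\max_{m\in\mathcal M}L_m^2\Big)\min_{m\in\mathcal M}\left\{\|s-s_m\|_f^2+\log^\delta(n)\frac{D_m}{n}\right\},$$
*where $C'$ depends only on $\kappa,\vartheta,\delta,a,b,r,d,\|s\|_\infty,\iota(f)$. For independent data, the same holds under (P1), with $\vartheta=b=1$ and $a=\delta=0$.*

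*Proof.* Assumption (P) holds with $A=700$, and (4.1) holds because $D_m+L_m|m|\le2L_m^2D_m$. In (3.1), both $\mathrm{pen}(m)$ and $C/n$ are at most a constant times $L_m^2\log^\delta(n)D_m/n$. □

### 4.4. Remarks

Condition (4.1) does not involve $\iota(f)$. The simulations of [AL11] already use a penalty without this term, a departure from the theory pointed out in [Sar14]. In our bound, $\iota(f)$ only affects the remainder $C/n$. We have not optimized the constants or the power of the logarithm in (P), and $C$ may be large.

The proof quotes one result beyond textbook facts. It is the variance bound for ρ-mixing sums from which $\vartheta$ is defined under $(D\beta\rho)$, and it is used in that case only.

## 5. Proofs

### 5.1. Notation and preliminary lemmas

From now on, $C$ is a positive constant depending only on the parameters listed in Theorem 4.1, and not always the same one. We set
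$$N=|m^\star|,\qquad p=(r+1)^d,\qquad q=\lceil3b^{-1}\log n\rceil,\qquad P_ng=\frac1n\sum_{i=1}^ng(Z_i),$$
$$\Gamma_t(x,y)=t(x,y)-\int t(x,u)s(x,u)\,du,\qquad \nu(t)=P_n\Gamma_t.$$
Then $\nu$ is linear, $\mathbb E[\Gamma_t(Z_i)|X_i]=0$ and $\|\Gamma_t\|_\infty\le2\|t\|_\infty$. Expanding the square gives
$$\gamma(t)=\|s-t\|_n^2-\|s\|_n^2-2\nu(t).\tag{5.1}$$
By scaling and the equivalence of norms in finite dimension, there is $c=c(r,d)$ such that
$$\sup_KQ^2\le\frac{c}{\mathrm{vol}(K)}\int_KQ^2\tag{5.2}$$
for every axis-parallel cube $K$ of dimension at most $d$ and every polynomial $Q$ of degree at most $r$ in each coordinate.

The first lemma is the variance computation of [AL11], whose proof we repeat.

**Lemma 5.1.** *For every bounded $t$ and every $k\ge1$,*
$$\mathbb E\Big(\sum_{i=1}^k\Gamma_t(Z_i)\Big)^2\le\vartheta k^{1+\delta}\|s\|_\infty\|t\|_f^2.$$

*Proof.* The summands are centered, with variance $\sigma^2\le\mathbb E\,t^2(Z_1)\le\|s\|_\infty\|t\|_f^2$. It suffices to bound the left-hand side by $\vartheta k^{1+\delta}\sigma^2$.

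Under $(D\beta)$, this is the Cauchy–Schwarz inequality. Under $(D\beta2\text{-}\rho)$, expand the square and bound the covariance at lag $j$ by $\rho(\sigma(Z_0),\sigma(Z_j))\,\sigma^2$. Under $(D\beta_{cond})$, the covariances vanish, since $\mathbb E[\Gamma_t(Z_j)|Z_1,X_j]=0$ for $j\ge2$. Under $(D\beta\rho)$, use [Bra07], Lemma 8.15: for a strictly stationary process and any square integrable $g(Z_1)$,
$$\mathrm{Var}\Big(\sum_{i=1}^kg(Z_i)\Big)\le250\,k\,\mathrm{Var}(g(Z_1))\prod_{j=0}^{\lfloor\log_2k\rfloor}\big(1+\rho_{\lfloor2^{j/3}\rfloor+1}\big).\qquad\square$$

The second lemma is the only exponential inequality we need. It starts from the classical comparison with independent blocks in total variation (see [Yu94]).

**Lemma 5.2.** *There is an event $\Omega_0$ with $\mathbb P(\Omega_0^c)\le2a/n^2$ and the following property. If $\mathbb Eg(Z_1)=0$, $\|g\|_\infty\le1/(2q)$ and $\mathbb E\big(\sum_{i=1}^kg(Z_i)\big)^2\le kw$ for $1\le k\le q$, then*
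$$\mathbb E\big[e^{nP_ng}\mathbf 1_{\Omega_0}\big]\le2e^{2nw}.$$

*Proof.* Cut the sample into consecutive blocks of length $q$, the last one possibly shorter. Let $\mu$ be the joint law of the $\ell$ odd-numbered blocks and $\pi$ the product of their laws. Each odd block is at distance at least $q$ from the earlier ones. By the definition of $\beta_q$, making it independent of them changes their joint law by at most $\beta_q$ on any Borel set. By induction, $|\mu(E)-\pi(E)|\le\ell\beta_q$ for all Borel sets $E$.

Take densities with respect to $\mu+\pi$, and let $H$ be the set where that of $\mu$ is at most twice that of $\pi$. Then $\mu\le2\pi$ on $H$ and $\mu(H^c)\ge2\pi(H^c)$, whence
$$\mu(H^c)\le2\big(\mu(H^c)-\pi(H^c)\big)\le2\ell\beta_q.$$
Let $\Omega_0$ be the event that the odd blocks fall in $H$ and the even blocks in the analogous set. Then $\mathbb P(\Omega_0^c)\le2n\beta_q\le2a/n^2$.

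The sum $U_I$ of the $g(Z_i)$ over a block $I$ is centered, and $|2U_I|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{2U_I}\le e^{4|I|w}$. Therefore
$$\mathbb E\Big[\exp\Big(2\sum_{I\text{ odd}}U_I\Big)\mathbf 1_{\Omega_0}\Big]\le2\prod_{I\text{ odd}}\mathbb Ee^{2U_I}\le2\exp\Big(4w\sum_{I\text{ odd}}|I|\Big).$$
The same holds for the even blocks, and the Cauchy–Schwarz inequality concludes. □

### 5.2. Proof of Theorem 4.1

The theorem rests on the following proposition, proved in Section 5.3.

**Proposition 5.1.** *Let $n\ge e^b$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le C/n^2$ such that, for all $t\in S_{m^\star}$,*
$$\|t\|_f^2\le2\|t\|_n^2\quad\text{on }\Omega,\tag{5.3}$$
$$\mathbb E\big[e^{n\nu(t)}\mathbf 1_\Omega\big]\le2\exp\big(2nv\|t\|_f^2\big).\tag{5.4}$$

*Reduction to $\Omega$.* For $t\in S_{m^\star}$, inequality (5.2) in the variable $y$ gives $t^2(x,y)\le cN\int t^2(x,u)\,du$. Hence $\gamma(t)\ge\|t\|_n^2-2\sqrt{cN}\,\|t\|_n$. In particular, the quadratic function $\gamma$ is bounded below on each $S_m$, so it attains its minimum there. As $\gamma(\tilde s)\le\gamma(0)=0$, we get $\|\tilde s\|_n^2\le4cN$, and thus
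$$\|s-\tilde s\|_n^2\le2\|s\|_\infty^2+8cN\le Cn.$$
This proves the theorem when $n<e^b$, since then $n\le e^{2b}/n$. When $n\ge e^b$, it shows that $\Omega^c$ contributes at most $C/n$ to the risk.

*A Gaussian integral.* Fix $m\in\mathcal M$. For $m'\in\mathcal M$, let $\psi_1,\dots,\psi_D$ be a basis of $S_m+S_{m'}$, orthonormal for $\|\cdot\|_f$, and put $\chi^2(m')=\sum_k\nu^2(\psi_k)$. Then $\nu(t)\le\chi(m')\|t\|_f$ on that space.

Apply (5.4) to $t=(5nv)^{-1/2}\sum_k\xi_k\psi_k$, and integrate over $\xi$ with respect to the standard Gaussian law on $\mathbb R^D$. By Fubini's theorem,
$$\mathbb E\Big[\exp\Big(\frac{n\chi^2(m')}{10v}\Big)\mathbf 1_\Omega\Big]\le2\,\mathbb E\,e^{2|\xi|^2/5}=2\cdot5^{D/2}\le2e^{D_m+D_{m'}}.$$
Set
$$R=\max_{m'\in\mathcal M}\Big[\frac{n\chi^2(m')}{10v}-D_m-D_{m'}-L_{m'}|m'|\Big]_+.$$
We bound the maximum by the sum and use $[x]_+\le e^{x-1}$ and (W). This gives $\mathbb E[R\mathbf 1_\Omega]\le2/e\le1$.

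*Conclusion.* By definition, $\gamma(\tilde s)+\mathrm{pen}(\hat m)\le\gamma(s_m)+\mathrm{pen}(m)$. By (5.1), this reads
$$\|s-\tilde s\|_n^2\le\|s-s_m\|_n^2+2\nu(\tilde s-s_m)+\mathrm{pen}(m)-\mathrm{pen}(\hat m).$$
On $\Omega$, (5.3) gives
$$2\nu(\tilde s-s_m)\le\tfrac18\|\tilde s-s_m\|_f^2+8\chi^2(\hat m)\le\tfrac12\|s-\tilde s\|_n^2+\tfrac12\|s-s_m\|_n^2+8\chi^2(\hat m).$$
Moreover, $8\chi^2(\hat m)\le\mathrm{pen}(\hat m)+80v(D_m+R)/n$ by (4.1) and the definition of $R$. Hence, on $\Omega$,
$$\|s-\tilde s\|_n^2\le3\|s-s_m\|_n^2+2\,\mathrm{pen}(m)+\frac{160v}{n}(D_m+R).$$
Since $\mathbb E[R\mathbf 1_\Omega]\le1\le L_m|m|$, taking expectations yields
$$\mathbb E\big[\|s-\tilde s\|_n^2\mathbf 1_\Omega\big]\le3\|s-s_m\|_f^2+4\,\mathrm{pen}(m).$$
As $m$ is arbitrary, the theorem follows. □

### 5.3. Proof of Proposition 5.1

Since $n\ge e^b$, we have $q\le4b^{-1}\log n$, so that $v\ge\vartheta q^\delta\|s\|_\infty\ge1$.

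For each cube $K\in m^\star$, choose a $\|\cdot\|_f$-orthonormal basis $\varphi_{K,1},\dots,\varphi_{K,p}$ of the functions of $S_{m^\star}$ that vanish outside $K$. Together, these functions form an orthonormal basis of $S_{m^\star}$. By (5.2), they are bounded by $B=\sqrt{cN/\iota(f)}$.

*The event $\Omega$.* Let $h_{K,j,l}(x)=\int\varphi_{K,j}(x,y)\varphi_{K,l}(x,y)\,dy$. Then $|h_{K,j,l}|\le B^2$ and $\mathbb Eh_{K,j,l}(X_1)=\mathbf 1_{j=l}$, and the Cauchy–Schwarz inequality gives $\mathbb E|h_{K,j,l}(X_1)|\le1$. Consider the family $\mathcal G$ of the centered functions
$$B\,\Gamma_{\varphi_{K,j}}\quad\text{and}\quad h_{K,j,l}-\mathbf 1_{j=l}\qquad(K\in m^\star,\ 1\le j,l\le p).$$
For every $g\in\mathcal G$, both $\|g\|_\infty$ and $\mathbb Eg^2(Z_1)$ are at most $M=2B^2\|s\|_\infty$. We define
$$\varepsilon=\frac1{4pq},\qquad\Omega=\Omega_0\cap\big\{|P_ng|\le\varepsilon\text{ for all }g\in\mathcal G\big\}.$$
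Let $\lambda=\varepsilon/(4qM)$. Lemma 5.2 applies to $\pm\lambda g$, and the Cauchy–Schwarz inequality allows $w=\lambda^2qM$. By Markov's inequality,
$$\mathbb P\big(\Omega_0\cap\{|P_ng|>\varepsilon\}\big)\le4e^{-n\lambda\varepsilon+2n\lambda^2qM}=4\exp\Big(-\frac{n}{128p^2q^3M}\Big).$$
By (P), $q^3M\le Cn/\log^2(n)$ and $|\mathcal G|\le2p^2N\le Cn$. Thus $\mathbb P(\Omega^c)\le2a/n^2+Cn\exp(-\log^2(n)/C)$, which is at most a constant times $n^{-2}$.

*Proof of (5.3).* Write $t=\sum_{K,j}\alpha_{K,j}\varphi_{K,j}$. Distinct cubes are disjoint, so on $\Omega$,
$$\big|\|t\|_n^2-\|t\|_f^2\big|=\Big|\sum_{K,j,l}\alpha_{K,j}\alpha_{K,l}P_n(h_{K,j,l}-\mathbf 1_{j=l})\Big|\le\varepsilon\sum_K\Big(\sum_j|\alpha_{K,j}|\Big)^2\le p\varepsilon\|t\|_f^2\le\tfrac14\|t\|_f^2.$$

*Proof of (5.4).* Split $t=t'+t''$, where $t'$ collects the terms with $|\alpha_{K,j}|\le\varepsilon/B$ and $t''$ the others. This splitting is deterministic, and $\|t\|_f^2=\|t'\|_f^2+\|t''\|_f^2$.

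On $\Omega$, every $|\nu(\varphi_{K,j})|$ is at most $\varepsilon/B$. Therefore
$$\nu(t'')\le\sum_{|\alpha_{K,j}|>\varepsilon/B}|\alpha_{K,j}|\,\frac\varepsilon B\le\|t''\|_f^2.$$
At most $p$ basis functions are nonzero at any point, so $\|t'\|_\infty\le p\varepsilon$ and $\|\Gamma_{t'}\|_\infty\le1/(2q)$. By Lemma 5.1, we may apply Lemma 5.2 to $\Gamma_{t'}$ with $w=v\|t'\|_f^2$. Since $v\ge1$, we conclude that
$$\mathbb E\big[e^{n\nu(t)}\mathbf 1_\Omega\big]\le e^{n\|t''\|_f^2}\,\mathbb E\big[e^{n\nu(t')}\mathbf 1_{\Omega_0}\big]\le2\exp\big(n\|t''\|_f^2+2nv\|t'\|_f^2\big)\le2\exp\big(2nv\|t\|_f^2\big).\qquad\square$$
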